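# Online Isotonic Regression along an Unknown Direction

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online isotonic regression when the order of the points is hidden. An adversary presents vectors in $\mathbb R^d$, and the mean label is an unknown non-decreasing function of an unknown projection. This is the online single-index problem raised by Kalai and Sastry. We give a polynomial-time algorithm with excess squared loss $\tilde O(\sqrt{dT})$, in which the Lipschitz constant $L$ of the link enters only through logarithms. It therefore handles arbitrary monotone links on inputs of bounded bit length. Under the bipartite planted clique conjecture, no efficient algorithm improves on $\sqrt{dT}$ by a power of $T$, although $\tilde O(T^{1/3}+d)$ is possible in exponential time. The same predictions have minimax optimal classification regret, up to logarithms. For noise-free labels we show that the minimax total loss is $\Theta(d\log(1+L^2/d))$, and we attain it in polynomial time.

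## 1. Introduction

Consider the following game. In each of $T$ trials, an adversary chooses a point $x_t$ in the unit ball of $\mathbb R^d$, the learner predicts its label, and the label is revealed. The mean label is $u(w\cdot x_t)$, where $w$ is a direction and $u$ is an isotonic (non-decreasing) function, called the link. The learner knows neither of them.

Kotłowski, Koolen and Malek (2016) showed that isotonic regression on a *known* linear order has regret $\tilde\Theta(T^{1/3})$. With several features, the order itself has to be learned. Kalai and Sastry (2009) introduced the Isotron for the batch version of this task and asked for an online counterpart. The problem is not convex in $(u,w)$. It also contains the learning of noisy halfspaces, where $1/L$ plays the role of a margin and can be exponentially small.

Our first algorithm has excess squared loss $O(\sqrt{dT}\log^3(LT))$ against adaptively chosen points, and it tolerates corrupted labels. We then give a reduction from bipartite planted clique showing that the exponents of both $d$ and $T$ are the best possible in polynomial time. Under that conjecture, hiding the order changes the efficiently achievable exponent of $T$ from $1/3$ to $1/2$.

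Next we turn to noise-free labels, the setting of the original question. A deterministic algorithm has total loss at most $8L^2+\log(6L)$ in any dimension, which is the analogue of the Perceptron bound. Averaging copies of it gives $O(d\log(1+L^2/d))$. This is optimal up to a constant factor, even among learners that know the link.

Finally, we consider other losses. The classification regret is $\tilde O(\sqrt{dT})$ for all misclassification costs at once, which is unconditionally optimal. For the $q$-th power of the error, the rate $T^{1-q/3}$ of one-dimensional isotonic regression is efficiently achievable when $q\le 3/2$. Under the conjecture, it is not achievable for any larger $q$.

### 1.1 Related work

Kalai (2004), Kalai and Sastry (2009) and Kakade et al. (2011) gave batch algorithms for arbitrary covariate distributions, with bounds polynomial in $L$. Wang et al. (2025) dispense with the Lipschitz condition for Gaussian covariates.

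In the online setting, Rakhlin, Sridharan and Tewari (2010) proved a nonconstructive $\tilde O(\sqrt T)$ regret bound for constant $L$. The closest efficient method is the omniprediction algorithm of Okoroafor, Kleinberg and Kim (2025); see also Hu, Tian and Yang (2025). It leads to a bound of $\tilde O(L\sqrt T)$ for our problem, as explained in Section 3.

We use several existing ideas. Our predictions are made by defensive forecasting (Vovk, Takemura and Shafer, 2005), with randomized rounding as in Kakade and Foster (2004). Removing outliers to create a margin is due to Blum et al. (1998). Our online version combines clipped weights (He et al., 2022) with layers of learners (Auer, 2002). The piecewise linear score below is the surrogate used for noisy halfspaces by Diakonikolas, Gouleakis and Tzamos (2019), and related log-concave density updates appear in Paes Leme, Podimata and Schneider (2022). That a monotone function correlates with its own argument is the basis of Kalai (2004).

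Our lower bound follows the idea of Diakonikolas et al. (2023), who hide a small noisy halfspace from statistical query algorithms. The noise-free analysis builds on the interpolation argument of Kimber and Long (1995).

## 2. Problem statement

Fix integers $d,L\ge1$ and $T\ge2$, and let
$$\mathcal F_L=\{x\mapsto u(w\cdot x):\ \|w\|\le1,\ u:\mathbb R\to[0,1]\text{ non-decreasing and }L\text{-Lipschitz}\}.$$
A function $f\in\mathcal F_L$ is fixed before the game and hidden from the learner.

> At trial $t=1,\dots,T$:
> 1. Knowing the past, the adversary chooses $x_t$ with $\|x_t\|\le1$, and a distribution on $[0,1]$ with mean $\mu_t$.
> 2. The learner sees $x_t$ and predicts $\hat y_t\in[0,1]$, possibly at random.
> 3. The label $y_t$ is drawn from the chosen distribution, independently of the learner's randomness, and revealed.

We write
$$\mathrm{Err}_q=\sum_{t=1}^T|\hat y_t-f(x_t)|^q,\qquad \Delta=\sum_{t=1}^T|\mu_t-f(x_t)|,\qquad \Lambda=\log(2LT).$$
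The adversary is *well-specified* if $\Delta=0$. In that case $\mathbb E\,\mathrm{Err}_2$ is the expected total squared loss of the learner minus that of $f$. The letter $C$ denotes absolute constants that may change from line to line. Polynomial time means polynomial in $d$, $T$, $\log L$ and the bit length of the inputs.

**Arbitrary links.** Some restriction is needed even for $d=1$: by binary search, an adversary with unlimited precision forces linear loss on threshold functions (Kotłowski et al., 2016). Since our bounds depend on $L$ only through $\log L$, finite precision is restriction enough.

**Lemma 1.** *Let $w\in\mathbb R^d$ and let $u:\mathbb R\to[0,1]$ be any non-decreasing function. On the points of the unit ball with coordinates in $2^{-B}\mathbb Z$, the function $u(w\cdot x)$ agrees with a member of $\mathcal F_L$, where $L=d\,2^{(d+1)(B+2)}$.*

The proof is in Appendix A. Thus our upper bounds hold for arbitrary links with $\Lambda=O(dB+\log T)$.

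**Arbitrary labels.** An efficient learner with regret $\mathrm{poly}(d,\Lambda)T^{1-c}$ against $\mathcal F_L$ on all label sequences would learn halfspaces agnostically to within a constant factor. This is believed to be impossible (Daniely, 2016). We therefore charge departures from the model through $\Delta$.

## 3. Two near misses

Two standard approaches apply to the problem, and each has a defect.

| Algorithm | Bound on $\mathbb E\,\mathrm{Err}_2$ | Time |
|---|---|---|
| Exponential Weights on a covering net | $T^{1/3}+d$ | exponential |
| Gradient descent with calibration | $L\sqrt T$ | polynomial |
| Section 4 | $\sqrt{dT}$ | polynomial |

*Table 1: Bounds for well-specified adversaries, omitting powers of $\Lambda$.*

**Proposition 2.** *Against well-specified adversaries, Exponential Weights on a covering net achieves $\mathbb E\,\mathrm{Err}_2=O(T^{1/3}\Lambda^{2/3}+d\Lambda)$.*

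**Proof.** Cover the unit ball to accuracy $1/(LT)$ by at most $(3LT)^d$ directions. Split $[-1,1]$ into $2LT$ equal intervals. Take the isotonic step functions on them with values in $\{0,1/K,\dots,1\}$, of which there are at most $(2LT+1)^K$. Some composition is uniformly within $1/K+2/T$ of $f$. Since the squared loss is $\frac12$-exp-concave, $\mathbb E\,\mathrm{Err}_2\le C(d+K)\Lambda+T(1/K+2/T)^2$. Take $K=\lceil(T/\Lambda)^{1/3}\rceil$. ∎

The second approach starts from the observation that, if $u$ has an inverse $h$, then
$$(f(x_t)-\hat y_t)^2\le L\,(f(x_t)-\hat y_t)\,(w\cdot x_t-h(\hat y_t)).$$
One can keep the correlation of the residuals with linear functions of $x_t$, and with bounded monotone functions of $\hat y_t$, at $\tilde O(\sqrt T)$ (Okoroafor et al., 2025). This gives the second row of the table. The factor $L$ appears because each error is weighted by its *margin* $w\cdot x_t-h(\hat y_t)$, which may be tiny.

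## 4. Optimal algorithm

We sort the trials into cells, and in each cell we make the correlations small *relative to the average margin in that cell*. Monotonicity then transfers a bound on errors with large margin to errors with small margin.

Say that trial $t$ *crosses* $\tau$ if $\tau$ lies in the closed interval with endpoints $\hat y_t$ and $f(x_t)$.

**Theorem 3.** *There is a polynomial-time learner with the following property. For every $f\in\mathcal F_L$ and every adversary, with probability at least $1-1/T$, every finite set $\Theta\subset[0,1]$ satisfies*
$$\sum_{t\text{ crosses some }\tau\in\Theta}|\hat y_t-f(x_t)|\le C\Big(\Lambda^3\sqrt{|\Theta|\,dT}+d\Lambda^2\Delta\Big).\tag{1}$$
*In particular, $\mathrm{Err}_2\le C(\Lambda^3\sqrt{dT}+d\Lambda^2\Delta)$.*

The last claim follows by taking $\Theta=\{\tau\}$ and integrating over $\tau\in[0,1]$.

**Cells.** Let $M$ be the power of two with $T\le M<2T$. Predictions lie in $G=\{0,1/M,\dots,1-1/M\}$. The *blocks* are $G$, its lower and upper halves, their halves, and so on down to singletons. Put
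$$\tilde x_t=(x_t,1),\qquad R=LT^3,\qquad D=3+(d+1)\log(1+2TR^2),$$
so that $\Lambda\le D\le Cd\Lambda$.

There is a *cell* $(I,N)$ for each block $I$ and each power of two $N$ with $C_*^2D\le N\le M$. It has parameters $\gamma=C_*\sqrt{D/N}\le1$ and $\eta=c_*\gamma$. The absolute constants $C_*\ge1\ge c_*$ are fixed in the proof of Lemma 5.

A cell stores the set $S$ of trials that have entered it, together with their weights $\omega_s\in(0,1]$. These determine a matrix and a concave function on $\mathbb R^{d+1}$:
$$A=R^{-2}\,\mathrm{Id}+\sum_{s\in S}\omega_s^2\,\tilde x_s\tilde x_s^\top,\qquad U(v)=\eta\sum_{s\in S}\omega_s\big((y_s-\hat y_s)\,v\cdot\tilde x_s-\gamma\,|v\cdot\tilde x_s|\big).$$
Let $\pi$ be the log-concave distribution on $\{\|v\|\le R\}$ with density proportional to $e^{U}$. On seeing $x_t$, every cell computes numbers $\rho_t$ and $b_t\in[-\rho_t,\rho_t]$ such that
$$\mathbb E_\pi|v\cdot\tilde x_t|\le\rho_t\le2\,\mathbb E_\pi|v\cdot\tilde x_t|,\qquad |b_t-\mathbb E_\pi\, v\cdot\tilde x_t|\le\rho_t/T.\tag{2}$$
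Its weight $\omega_t$ is the largest of $1,\frac12,\frac14,\dots$ for which
$$\omega_t\rho_t\le1\qquad\text{and}\qquad\omega_t^2\,\tilde x_t^\top A^{-1}\tilde x_t\le\gamma^2.\tag{3}$$

For each block $I$ containing $\hat y_t$, the trial enters the cell $(I,M)$. A trial that enters $(I,N)$ *settles* there if its weight in that cell is $1$. Otherwise it also enters $(I,N/2)$. The process stops if the required cell does not exist.

**Predictions.** Each cell owns several *tests*. A test is a sequence of functions $\phi_t:G\to[-1,1]$. It equals zero at $p$ unless predicting $p$ would make trial $t$ enter the cell. In that case the tests of the cell take the values
$$\omega_tb_t,\qquad \mathbf 1\{\omega_t=1\},\qquad \omega_t\mathbf 1\{p\ge p'\}\quad(\text{one test for each }p'\in I).$$

For each test and each $\beta\in\{\pm\frac12,\pm\frac14,\dots,\pm\frac1M\}$ we keep a wealth $W$. It starts at $1$ and is multiplied by $1+\beta\phi_t(\hat y_t)(y_t-\hat y_t)$ after trial $t$. Summing over all such pairs, let
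$$g(p)=\frac{\sum W\beta\phi_t(p)}{\sum W}.$$
If $g(0)\le0$, the learner predicts $0$. Otherwise, if $g(1-1/M)\ge0$, it predicts $1-1/M$. Otherwise it finds $p$ with $g(p)>0\ge g(p+1/M)$ and randomizes between these two points so that $\mathbb E\,g(\hat y_t)=0$.

We will use a standard concentration bound. Suppose each $a_t$ is determined before $y_t$ is drawn, and $\sigma\in[1/(LT),10T^2]$ is a random variable with $\sigma^2\ge\sum_ta_t^2$. Then, except with probability $(2T)^{-10}$,
$$\Big|\sum_ta_t(y_t-\mu_t)\Big|\le C\sqrt\Lambda\,\sigma.\tag{4}$$
Appendix A proves (4) and the following lemma.

**Lemma 4.** *With probability at least $1-1/(3T)$, every test satisfies*
$$\Big|\sum_t\phi_t(\hat y_t)(y_t-\hat y_t)\Big|+\Big|\sum_t\phi_t(\hat y_t)(\mu_t-\hat y_t)\Big|\le C\sqrt{\Lambda n},$$
*where $n$ is the number of trials that enter its cell. The constant does not depend on $C_*$ or $c_*$.*

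From now on we assume this event, and we assume that (2) always holds.

**Lemma 5.** *At most $N$ trials enter the cell $(I,N)$, and at most $N/2$ of them fail to settle there. At the end of the game, for all $v\in\mathbb R^{d+1}$,*
$$\sum_{t\in S}\omega_t(y_t-\hat y_t)\,v\cdot\tilde x_t\le\gamma\sum_{t\in S}\omega_t|v\cdot\tilde x_t|+\frac{CT\|v\|}{R}.\tag{5}$$

**Proof.** We use downward induction on $N$, starting from $T\le M$. So assume $|S|\le N$.

Borell's lemma (1974) states that $\mathbb E\exp(|X|/(C\,\mathbb E|X|))\le2$ for every real log-concave random variable $X$. Hence there is $C_1\ge1$ such that $\mathbb E[X^2e^{2\eta|X|}]\le C_1(\mathbb E|X|)^2$ whenever $\mathbb E|X|\le1$ and $\eta\le1/C_1$. Set $c_*=1/(4C_1)$.

Let $Z$ be the average of $e^U$ over the ball of radius $R$. Initially $Z=1$. For an entering trial put $\xi_t=y_t-\hat y_t$, $X_t=\omega_tv\cdot\tilde x_t$ with $v\sim\pi$, and $\kappa_t=\mathbb E_\pi|X_t|\le1$. Using $e^x\le1+x+x^2e^{|x|}/2$, the trial multiplies $Z$ by
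$$\mathbb E_\pi e^{\eta(\xi_tX_t-\gamma|X_t|)}\le1+\eta\xi_t\mathbb E_\pi X_t-\eta\gamma\kappa_t+2C_1\eta^2\kappa_t^2\le\exp\big(\eta\xi_t\mathbb E_\pi X_t-\eta\gamma\kappa_t/2\big).$$
The first test and (2) give $\sum_S\xi_t\mathbb E_\pi X_t\le C\sqrt{\Lambda N}+1$.

In the other direction, $U$ is $3T$-Lipschitz. For $\|v\|\le R/2$, integrating over the ball of radius $1/T$ around $v$ gives
$$\log Z\ge U(v)-3-(d+1)\log(TR)\ge U(v)-D.$$
Since $D/\eta\le\sqrt{DN}/c_*$, the two estimates combine to
$$\frac{U(v)}\eta+\frac\gamma2\sum_{t\in S}\kappa_t\le C_2\sqrt{DN}\qquad\text{for }\|v\|\le R/2,\tag{6}$$
with $C_2$ independent of $C_*$. As $U$ is positively homogeneous and $\sqrt{DN}\le2T$, this implies (5).

If a trial does not settle, then $2\omega_t$ violates one of the conditions in (3). If it violates the first, then $\kappa_t>1/4$. By (6) with $v=0$, this happens at most $8C_2N/C_*$ times. If it violates the second, the trial multiplies $\det A$ by more than $1+\gamma^2/4\ge e^{\gamma^2/8}$. The total increase of $\log\det A$ is at most $D$, so this happens at most $8D/\gamma^2=8N/C_*^2$ times. For large enough $C_*$ the two counts sum to at most $N/2$, which also completes the induction. ∎

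We now bring in $f(x)=u(w\cdot x)$. To make the link invertible, choose a sign and let $\tilde u(z)=u(z)+(z\pm1)/T$. This is a bijection of $\mathbb R$, and its inverse $h$ satisfies
$$\frac{p'-p}{2L}\le h(p')-h(p)\le T(p'-p)\qquad\text{for }p\le p'.\tag{7}$$
Since $\tilde u(\mp1)\in[0,1]$, we also have $|h|\le T+1$ on $[0,1]$. Define
$$z_t=w\cdot x_t,\qquad e_t=\tilde u(z_t)-\hat y_t,\qquad r_t=z_t-h(\hat y_t).$$
The error $e_t$ and the margin $r_t$ have the same sign. Moreover $|\tilde u(z_t)-f(x_t)|\le2/T$, so $|e_t|\le2$.

For a block $I$ with smallest element $a$ and largest element $a+\delta$, let
$$I^+=[a-\delta,\,a+2\delta],\qquad\lambda_I=h(a+2\delta)-h(a-\delta)+\frac1{LT}.$$
Let $n_I$ count the trials with $\hat y_t\in I$, and let $\Delta_I$ be the sum of $|\mu_t-\tilde u(z_t)|$ over them.

**Lemma 6.** *Outside a further event of probability at most $1/(3T)$, for both signs and all blocks $I$,*
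$$\sum_{t:\,\hat y_t\in I}|e_t|\min\{1,|r_t|/\lambda_I\}\le C\Lambda^2\big(\sqrt{dn_I}+d\Delta_I\big).$$

**Proof.** Fix a cell $(I,N)$ with $n=|S|\ge1$, and write $\lambda=\lambda_I$. The vector $v=(w,-h(a))$ is not random, and $\|v\|\le2T$. Put
$$\zeta_t=v\cdot\tilde x_t=z_t-h(a),\qquad Y=\sum_S\omega_t|\zeta_t|,\qquad\sigma^2=\lambda^2+\sum_S\omega_t^2\zeta_t^2.$$

*Step 1: errors weighted by margins.* Since $\|v\|/R\le\lambda$, we have $v^\top Av\le\sigma^2$ throughout the game. By (3) and Cauchy–Schwarz, $\omega_t|\zeta_t|\le\gamma\sigma$ for $t\in S$. Therefore $\sigma^2\le\lambda^2+\gamma\sigma Y$, and so $\sigma\le\lambda+\gamma Y$.

Apply (4) with $a_t=\omega_t\zeta_t\mathbf 1\{t\in S\}$. A union bound over cells and signs accounts for the exceptional event. Write $e_t=(y_t-\hat y_t)-(y_t-\mu_t)-(\mu_t-\tilde u(z_t))$, and use (5), noting that $T\|v\|/R\le2\lambda$. We get
$$\sum_S\omega_te_t\zeta_t\le\gamma Y+C\lambda+(C\sqrt\Lambda+\gamma\Delta_I)\sigma\le(C\sqrt\Lambda+\gamma\Delta_I)(\lambda+\gamma Y).$$

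On $I$, the function $h(p)-h(a)$ is a nonnegative combination of the indicators $\mathbf 1\{p\ge p'\}$, with total weight at most $\lambda$. Since $\zeta_t-r_t=h(\hat y_t)-h(a)$, Lemma 4 gives
$$\Big|\sum_S\omega_te_t(\zeta_t-r_t)\Big|\le\lambda\big(C\sqrt{\Lambda n}+\Delta_I\big).$$

Let $s=Y/n$, and let $S_1\subset S$ be the set of trials that settle in the cell. From $n\le N$ we have $\gamma n\le C_*\sqrt{Dn}$ and $\gamma^2n\le C_*^2D$. Hence, with $Q=C(\sqrt{\Lambda Dn}+D\Delta_I)$,
$$\sum_S\omega_t|e_t||r_t|\le Q(s+\lambda),\qquad\Big|\sum_{S_1}e_t\Big|\le Q.\tag{8}$$
The second inequality comes from the test $\mathbf 1\{\omega_t=1\}$.

*Step 2: removing the margins.* We claim that
$$\sum_{S_1}|e_t|\min\{1,|r_t|/\lambda\}\le81Q.\tag{9}$$
If $s\le4\lambda$, this is immediate from (8). So let $s>4\lambda$, in which case $Q(s+\lambda)\le2Qs$.

Call $t\in S$ *far* if $|\zeta_t|\ge s/2$. As $|r_t-\zeta_t|\le\lambda$, far trials have $|r_t|\ge|\zeta_t|/2\ge s/4$. By (8), the sum of $|e_t|$ over the far trials in $S_1$ is at most $8Q$.

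The trials that are not far contribute at most $Y/2$ to $Y$. So the far trials with one of the two signs of $\zeta_t$ contribute at least $Y/4$. Over these trials $\sum\omega_t|r_t|\ge ns/8$, and by (8) one of them, $t^*$, has $|e_{t^*}|\le16Q/n$.

Suppose $\zeta_{t^*}>0$. Then $z_{t^*}\ge h(a)+\lambda\ge h(a+2\delta)$, and so $e_{t^*}\ge\delta$. Every $t\in S$ that is not far has $z_t\le z_{t^*}$. By monotonicity,
$$e_t\le e_{t^*}+\delta\le2e_{t^*}\le32Q/n.$$
Thus the positive parts of the $e_t$ sum to at most $40Q$ over $S_1$. The second inequality in (8) now gives $\sum_{S_1}|e_t|\le81Q$.

If $\zeta_{t^*}<0$, then $z_{t^*}\le h(a-\delta)$ and $e_{t^*}\le-\delta$, and the same argument applies to the negative parts. This proves (9).

*Step 3: summing.* Add (9) over the $O(\Lambda)$ cells of $I$, using $n\le n_I$ and $D\le Cd\Lambda$. By Lemma 5, the number of trials with $\hat y_t\in I$ that settle in none of them is at most $\min\{n_I,C_*^2D\}\le C_*\sqrt{Dn_I}$. This count is also valid if there are no cells, since then $T<C_*^2D$. Each such trial contributes at most $2$. ∎

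It remains to choose blocks on which the margins of crossing trials are comparable to $\lambda_I$.

**Proof of Theorem 3.** We may assume $d\le T$ and $k=|\Theta|\ge1$. Trials with $|\hat y_t-f(x_t)|<1/T$ contribute at most $1$. Among the others, consider those with $\hat y_t\le\tau\le f(x_t)$ for some $\tau\in\Theta$. Take the plus sign in $\tilde u$, so that $\tilde u(z_t)\ge f(x_t)$.

For $p\in[0,1]$, let $\tau(p)$ be the least element of $\Theta\cup\{1\}$ that is at least $p$, and let
$$\psi(p)=\max\Big\{h(\tau(p))-h(p),\ \frac1{2LT}\Big\}.$$
By (7), the trials under consideration have $r_t\ge\psi(\hat y_t)$, and $\psi\le T$. The function $\psi$ is non-increasing on each interval where $\tau(p)$ is constant. Hence $[0,1]$ splits into $O(k\Lambda)$ intervals, called *pieces*, on which both $\tau(p)$ and $\lfloor\log_2\psi(p)\rfloor$ are constant.

Call a block *good* if $I^+$ lies inside one piece, and *bad* otherwise. Singletons are good. If $I$ is bad, then $I^+$ contains an endpoint of a piece. A given point lies in $I^+$ for at most three blocks of each size, so there are $O(k\Lambda^2)$ bad blocks. The maximal good blocks partition $G$, and each is a half of a bad block. There are therefore $O(k\Lambda^2)$ of them.

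If $I$ is good and $p\in I$, then
$$h(a+2\delta)-h(a-\delta)\le\psi(a-\delta)\le2\psi(p),$$
and so $\lambda_I\le4\psi(p)$. Our trials thus have $r_t\ge\lambda_I/4$ in their maximal good block. Sum Lemma 6 over these blocks and apply Cauchy–Schwarz. The total error of our trials is at most
$$C\Lambda^2\sum_I\big(\sqrt{dn_I}+d\Delta_I\big)\le C\big(\Lambda^3\sqrt{kdT}+d\Lambda^2(\Delta+2)\big).$$
Since $d\le\sqrt{dT}$, this has the form (1).

For trials with $f(x_t)\le\tau\le\hat y_t$, take the minus sign, let $\tau(p)$ be the largest element of $\Theta\cup\{0\}$ that is at most $p$, and use $h(p)-h(\tau(p))$ in $\psi$. The argument is then the mirror image of the one above. The running time and the validity of (2) are treated next. ∎

### 4.1 An efficient implementation

There are polynomially many cells and tests. Rounding $\gamma$ up and $c_*$ down to powers of two affects only constants. All matrices and wealths can then be stored as rationals of polynomial length.

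The only nontrivial step is (2). We use the following consequence of Lovász and Vempala (2006). A density proportional to $e^U$ on a ball of radius $R$, with $U$ concave and $K$-Lipschitz, can be sampled to total variation error $\varepsilon$ with $\mathrm{poly}(d,\log(2+KR),1/\varepsilon)$ operations and evaluations of $U$.

By Borell's lemma, $v\cdot\tilde x_t$ has exponential tails on the scale $\mathbb E_\pi|v\cdot\tilde x_t|$. Averages of polynomially many samples therefore give (2) for all cells and trials, except with probability $1/(3T)$. We truncate $b_t$ to $[-\rho_t,\rho_t]$, so that the tests are bounded in any case. The three exceptional events have total probability at most $1/T$.

## 5. Lower bound

By Proposition 2, a lower bound of order $\sqrt{dT}$ on $\mathrm{Err}_2$ must be computational. We use the following special case of the bipartite planted clique conjecture (Brennan and Bresler, 2020, Conjecture 2.3).

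**Conjecture (BPC).** *Fix $0<\varepsilon<1/4$. Consider a uniformly random binary matrix with $n$ rows and $\lceil n^\varepsilon\rceil$ columns. Its planted version has a random submatrix with $\lfloor n^{1/2-\varepsilon}\rfloor$ rows and $\lceil n^{\varepsilon/3}\rceil$ columns set to ones. No randomized polynomial-time test distinguishes the two with both error probabilities tending to zero.*

**Theorem 7.** *Assume BPC. Fix $a\in(0,1)$, $c>0$ and $q\ge1$, and let $d=\lceil T^a\rceil$ and $L=d^2$. No polynomial-time learner guarantees*
$$\mathbb E\,\mathrm{Err}_q\le T^{-c}\sqrt{dT}$$
*against all well-specified adversaries for all large $T$.*

The adversary plays almost $d$ independent games on disjoint sets of coordinates. Each game may hide a halfspace that contains almost $\sqrt{T/d}$ of its points and changes their mean label by a constant. A learner with smaller error would reveal which games contain one. The full proof is in Appendix B.

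## 6. Noise-free case

Now suppose that $y_t=u(w^*\cdot x_t)$ exactly, for some member of $\mathcal F_L$. Then $\mathrm{Err}_2$ is the total squared loss of the learner, and it can be bounded independently of $T$.

**Theorem 8.** *For noise-free labels, a deterministic learner achieves*
$$\mathrm{Err}_2\le8L^2+\log(6L)$$
*in every dimension.*

**Theorem 9.** *For noise-free labels, there is a learner with*
$$\mathrm{Err}_2\le3d\log(1+8L^2/d).$$
*Conversely, if $T\ge d\log_2(1+L^2/d)$, every learner suffers expected loss $\Omega(d\log(1+L^2/d))$ in the worst case, even if it knows the link.*

Both learners can be run in polynomial time at an extra expected loss of $O(1)$. The lower bound is proved in Appendix C. The upper bounds rest on the fact that the labels reveal the order of the past points, which makes the problem convex in $w$.

**Proof of Theorem 8.** After $t$ trials, let
$$V_t=\{w:\ \|w\|\le2,\ \ L\,w\cdot(x_i-x_j)\ge y_i-y_j\text{ for all }i,j\le t\text{ with }y_i>y_j\}.$$
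These sets are convex, decrease with $t$, and contain $w^*$. For $w\in V_t$, let $u_{t,w}$ be the linear interpolant of the points $(w\cdot x_i,y_i)$, $i\le t$, together with $(-3,0)$ and $(3,1)$. It is non-decreasing and $L$-Lipschitz. Define its entropy
$$H_t(w)=\sum g\log(L\ell/g),$$
where the sum is over its segments of positive rise $g$, and $\ell$ is the horizontal length of the segment. Then $H_t\ge0$ and $H_0=\log(6L)$. We need three properties.

*Concavity.* The rises are the gaps between consecutive distinct label values, so they do not depend on $w$. Each length is the least projection at the upper value minus the largest projection at the lower value, which is concave in $w$. Hence $H_t$ is concave.

*Insertion.* Let $w\in V_{t+1}$. Suppose the new point splits a segment of rise $g>0$ at a fraction $\alpha$ of its rise and a fraction $\beta$ of its length. By Pinsker's inequality and $g\le1$,
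$$H_t(w)-H_{t+1}(w)=g\,\mathrm{KL}(\alpha\|\beta)\ge2\big(y_{t+1}-u_{t,w}(w\cdot x_{t+1})\big)^2,\tag{10}$$
where KL is the binary relative entropy. If the new point lies on a flat segment or repeats a knot, both sides vanish.

*Stability.* For $w,w'\in V_t$ and $\|x\|\le1$,
$$|u_{t,w}(w\cdot x)-u_{t,w'}(w'\cdot x)|\le2L\|w-w'\|.\tag{11}$$
Indeed, the graph is the polygonal path through the extreme projections at each label value. Each of these vertices moves horizontally by at most $\|w-w'\|$. So $u_{t,w}(w\cdot x)=u_{t,w'}(z)$ for some $z$ within $2\|w-w'\|$ of $w'\cdot x$.

Now fix a center $\theta\in\mathbb R^d$ and let
$$J_t(\theta)=\max_{w\in V_t}\big\{H_t(w)-8L^2\|w-\theta\|^2\big\},$$
with maximizer $w_t$. The learner predicts $\hat y_{t+1}(\theta)=u_{t,w_t}(w_t\cdot x_{t+1})$. The objective is strongly concave and $w_{t+1}\in V_t$, so
$$J_t(\theta)-J_{t+1}(\theta)\ge8L^2\|w_{t+1}-w_t\|^2+H_t(w_{t+1})-H_{t+1}(w_{t+1}).$$
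By (10), (11) and $2a^2+2b^2\ge(a+b)^2$, this gives
$$J_t(\theta)-J_{t+1}(\theta)\ge\big(y_{t+1}-\hat y_{t+1}(\theta)\big)^2.\tag{12}$$
Finally, $J_0(\theta)\le\log(6L)$ and $J_T(\theta)\ge-8L^2\|w^*-\theta\|^2$. Take $\theta=0$ and sum (12). ∎

**Proof of the upper bound in Theorem 9.** We average over centers, weighting them by $J_t$ rather than by their past losses. Let $\nu=N(0,\mathrm{Id}/d)$ and $Z_t=\int e^{J_t/2}\,d\nu$. Predict with the mean of $\hat y_{t+1}(\theta)$ under the distribution $e^{J_t/2}\,d\nu/Z_t$.

By (12) and the concavity of $p\mapsto e^{-(y-p)^2/2}$ on $[0,1]$,
$$Z_{t+1}/Z_t\le e^{-(y_{t+1}-\hat y_{t+1})^2/2}.$$
Evaluating a Gaussian integral,
$$\mathrm{Err}_2\le\log(6L)-2\log\int e^{-4L^2\|w^*-\theta\|^2}d\nu\le\log(6L)+d\log\Big(1+\frac{8L^2}d\Big)+\frac{8L^2}{1+8L^2/d}.$$
Each of the three terms is at most $d\log(1+8L^2/d)$. ∎

**Running time.** Let $g_{\min}\le1$ be the least positive gap between labels, or $1$ if there is none. The set $V_t$ contains the ball of radius $g_{\min}/(4L)$ around $\frac32w^*$. Hence the ellipsoid method computes $J_t(\theta)$ and $w_t$ to exponential accuracy in polynomial time.

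The function $J_t$ is concave, being a partial maximum of a jointly concave function. The distribution over centers is therefore log-concave, with Gaussian tails, and it can be sampled as in Section 4.1. Approximating each prediction to within $1/T$ adds $O(1)$ to the loss. These errors do not propagate, because $J_t$ does not depend on past predictions.

## 7. Other loss functions

We return to noisy labels. Inequality (1) controls other losses without any change to the algorithm.

### 7.1 Classification loss

Suppose a false positive costs $\tau$ and a false negative costs $1-\tau$. Against a well-specified adversary the best decision is $\mathbf 1\{f(x_t)>\tau\}$, and the other decision costs $|f(x_t)-\tau|$ more in expectation. Let $\mathrm{Reg}_\tau$ be the sum of these excess costs.

**Theorem 10.** *Against well-specified adversaries, with probability at least $1-1/T$, the decisions $\mathbf 1\{\hat y_t>\tau\}$ have $\mathrm{Reg}_\tau\le C\Lambda^3\sqrt{dT}$ for all $\tau\in[0,1]$. If $d\le\min\{T,L^2\}$, every learner has $\mathbb E\,\mathrm{Reg}_{1/2}=\Omega(\sqrt{dT})$ in the worst case.*

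**Proof.** A trial with a wrong decision crosses $\tau$, and its excess cost is at most $|\hat y_t-f(x_t)|$. Apply (1).

For the lower bound, present each basis vector $\lfloor T/d\rfloor$ times, with Bernoulli labels of mean $\frac12\pm\frac18\sqrt{d/T}$ and independent uniform signs. These means are realized in $\mathcal F_L$ with $w_i=\pm1/\sqrt d$. Flipping one sign changes the law of the data by a relative entropy of at most $1/2$, hence by a total variation distance of at most $1/2$. So each of these decisions is wrong with probability at least $1/4$. ∎

### 7.2 Powers of the absolute error

**Theorem 11.** *On the event of Theorem 3, for all $q\ge1$,*
$$\mathrm{Err}_q\le C\Lambda^4\,T\,(d/T)^{\min\{q/3,\,1/2\}}+Cd\Lambda^3\Delta.$$
*For each fixed $q$, every learner has $\mathbb E\,\mathrm{Err}_q=\Omega(T^{1-q/3})$ against some well-specified adversary, even for $d=L=1$.*

**Proof.** Errors are at most $1$, so we may assume $q\le3/2$ and $d\le T$. Let $\varepsilon_0=(d/T)^{1/3}$. Errors below $\varepsilon_0$ contribute at most $T\varepsilon_0^q$.

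Let $\varepsilon=2^j\varepsilon_0\le1$ with $j\ge0$. A trial with error in $[\varepsilon,2\varepsilon)$ crosses one of the at most $2/\varepsilon$ multiples of $\varepsilon$ in $[0,1]$. By (1), such trials contribute at most
$$C\big(\Lambda^3\sqrt{dT}\,\varepsilon^{q-3/2}+d\Lambda^2\Delta\big)\le C\big(\Lambda^3T\varepsilon_0^q+d\Lambda^2\Delta\big).$$
Sum over the $O(\Lambda)$ values of $j$.

The lower bound uses the staircase of Kotłowski et al. (2016). Let $K=\lceil2T^{1/3}\rceil$. Present each point $i/K$, $1\le i\le K$, exactly $\lfloor T/K\rfloor$ times, with Bernoulli labels of mean $\frac14+\frac{i-1+\chi_i}{2K}$, where the $\chi_i$ are uniform bits. These means are isotonic and $1$-Lipschitz. Flipping one bit gives relative entropy at most $4T/(3K^3)\le1/6$. So each of these predictions errs by at least $1/(4K)$ with probability at least $1/4$. ∎

For $q\le3/2$ the exponent of $T$ is thus optimal among all learners. For $q\ge3/2$ the bound is $\tilde O(\sqrt{dT})$, which is optimal among efficient learners if BPC holds, by Theorem 7.

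## 8. Conclusions and open problems

We gave efficient algorithms for online isotonic regression along an unknown direction, with adversarial covariates and only logarithmic dependence on the steepness of the link. Without noise, their loss is minimax optimal up to a constant. With noise, the rate $\tilde O(\sqrt{dT})$ is optimal for classification, and it is optimal for squared loss among efficient learners if BPC holds.

Three questions remain. For $q<3/2$ we have not shown that the factor $d^{q/3}$ is needed. Our running times are large polynomials, and it would be useful to avoid sampling. Finally, if the points are given in advance, they can be ordered by a direction in only $T^{O(d)}$ ways, so an inefficient learner needs no dependence on $L$ or on the bit length. We do not know whether the loss of an efficient online learner can be made independent of both.

## References

- P. Auer. Using confidence bounds for exploitation-exploration trade-offs. *JMLR*, 2002.
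- A. Blum, A. Frieze, R. Kannan, S. Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. *Algorithmica*, 1998.
- C. Borell. Convex measures on locally convex spaces. *Arkiv för Matematik*, 1974.
- M. Brennan, G. Bresler. Reducibility and statistical-computational gaps from secret leakage. *COLT*, 2020. arXiv:2005.08099.
- A. Daniely. Complexity theoretic limitations on learning halfspaces. *STOC*, 2016.
- P. Diaconis, D. Freedman. Finite exchangeable sequences. *Annals of Probability*, 1980.
- I. Diakonikolas, J. Diakonikolas, D. Kane, P. Wang, N. Zarifis. Information-computation tradeoffs for learning margin halfspaces with random classification noise. *COLT*, 2023.
- I. Diakonikolas, T. Gouleakis, C. Tzamos. Distribution-independent PAC learning of halfspaces with Massart noise. *NeurIPS*, 2019.
- J. He, D. Zhou, T. Zhang, Q. Gu. Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. *NeurIPS*, 2022.
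- L. Hu, K. Tian, C. Yang. Omnipredicting single-index models with multi-index models. *STOC*, 2025.
- S. Kakade, D. Foster. Deterministic calibration and Nash equilibrium. *COLT*, 2004.
- S. Kakade, A. Kalai, V. Kanade, O. Shamir. Efficient learning of generalized linear and single index models with isotonic regression. *NIPS*, 2011.
- A. Kalai. Learning monotonic linear functions. *COLT*, 2004.
- A. Kalai, R. Sastry. The Isotron algorithm: high-dimensional isotonic regression. *COLT*, 2009.
- D. Kimber, P. Long. On-line learning of smooth functions of a single variable. *Theoretical Computer Science*, 1995.
- W. Kotłowski, W. Koolen, A. Malek. Online isotonic regression. *COLT*, 2016.
- L. Lovász, S. Vempala. Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. *FOCS*, 2006.
- P. Okoroafor, R. Kleinberg, M. Kim. Near-optimal algorithms for omniprediction. arXiv:2501.17205, 2025.
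- R. Paes Leme, C. Podimata, J. Schneider. Corruption-robust contextual search through density updates. *COLT*, 2022.
- A. Rakhlin, K. Sridharan, A. Tewari. Online learning: random averages, combinatorial parameters, and learnability. *NIPS*, 2010.
- V. Vovk, A. Takemura, G. Shafer. Defensive forecasting. *AISTATS*, 2005.
- P. Wang, N. Zarifis, I. Diakonikolas, J. Diakonikolas. Robustly learning monotone single-index models. arXiv:2508.04670, 2025.

## Appendix A. Proofs of Lemma 1, inequality (4) and Lemma 4

**Proof of Lemma 1.** Consider the integer vectors $a=2^B(x-x')$, where $x,x'$ are grid points in the unit ball. They have norm at most $2^{B+1}$. Impose on $v$ the constraints $v\cdot a\ge1$ when $w\cdot a>0$, and $v\cdot a=0$ when $w\cdot a=0$. A multiple of $w$ is feasible. Hence some solution is obtained from a nonsingular square subsystem of equalities, with the remaining coordinates set to zero. By Cramer's rule and Hadamard's inequality, its coordinates are at most $2^{d(B+2)}$ in absolute value.

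If $v=0$, the function is constant on the grid. Otherwise $v/\|v\|$ orders the grid exactly as $w$ does, with distinct projections at least $2^{-B}/\|v\|\ge1/L$ apart. Interpolate the function values linearly. ∎

**Proof of (4).** By Hoeffding's lemma, for each real $\beta$,
$$\mathbb E\exp\Big(\beta\sum_ta_t(y_t-\mu_t)-\frac{\beta^2}8\sum_ta_t^2\Big)\le1.$$
Apply Markov's inequality to the $O(\Lambda)$ values $\beta=\pm2^j$ needed to cover the range of $\sqrt\Lambda/\sigma$. Except with probability $(2T)^{-10}$, all these exponents are at most $C\Lambda$. Now choose the value with the appropriate sign and with $|\beta|$ within a factor two of $\sqrt\Lambda/\sigma$. ∎

**Proof of Lemma 4.** Trial $t$ multiplies the total wealth by $1+g(\hat y_t)(y_t-\hat y_t)$, where $|g|\le1/2$. For every $y\in[0,1]$, the prediction rule ensures $\mathbb E[g(\hat y_t)(y-\hat y_t)]\le1/M$. This is clear in the two boundary cases. In the randomized case $\mathbb E\,g(\hat y_t)=0$, so we may replace $y$ by $p$.

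The expected total wealth therefore grows by a factor of at most $(1+1/M)^T\le e$. There are polynomially many wealths in $T$. By Markov's inequality, with probability at least $1-1/(6T)$ they all satisfy $\log W\le C\Lambda$ at the end. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,
$$\beta\sum_t\phi_t(\hat y_t)(y_t-\hat y_t)\le\beta^2n+C\Lambda.$$
If $n\ge4\Lambda$, choose $|\beta|$ within a factor two of $\sqrt{\Lambda/n}$. Otherwise use the trivial bound $n\le2\sqrt{\Lambda n}$. This bounds the first sum in the lemma. For the second, apply (4) to each of the at most $(2T)^5$ tests, with $\sigma^2=\max\{n,1\}$. ∎

## Appendix B. Full proof of Theorem 7

Suppose such a learner exists. Fix $\varepsilon<\min\{a,c/3,1/4\}$, and put
$$n=\lfloor T/d\rfloor,\quad d_0=\lceil n^\varepsilon\rceil,\quad\ell=\lceil n^{\varepsilon/3}\rceil,\quad\alpha=\lfloor n^{1/2-\varepsilon}\rfloor/n,\quad m=\lfloor n^{1-\varepsilon}\rfloor,\quad K=\lfloor d/(d_0+1)\rfloor.$$
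Every large $n$ arises from some $T$ polynomial in $n$. We have $Km\le T$ and $\alpha m\to\infty$, and
$$K\alpha m=\Omega(d\,n^{1/2-3\varepsilon})=\Omega(T^{-3\varepsilon}\sqrt{dT}).\tag{13}$$

**Games.** A game consists of $m$ independent pairs $(\xi,y)\in\{0,1\}^{d_0}\times\{0,1\}$, in which $y$ is a fair bit. In a *null* game, $\xi$ is uniform and independent of $y$. A *planted* game first selects $\ell$ random columns. Each $\xi$ is then drawn uniformly, and if $y=1$ its selected coordinates are overwritten by ones with probability $\alpha$.

In a planted game, call $\xi$ *special* if all its selected coordinates equal one. By Bayes' rule, the mean label at non-special and special points is, respectively,
$$\mu_-=\frac{1-\alpha}{2-\alpha}<\frac12,\qquad\mu_+=\frac{1-\alpha+\alpha2^\ell}{2-\alpha+\alpha2^\ell}.$$
For large $n$ we have $\mu_+\ge0.9$.

**The adversary.** Play $K$ independent games in succession, each null or planted with probability $1/2$. Give each game its own $d_0+1$ coordinates, and present $(\xi,1)$ on them, with zeros elsewhere. Fill the remaining trials with $x=0$ and fair labels.

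For a null game, let $w$ vanish on its coordinates. For a planted game, let $w$ be $1$ on the selected columns, $\frac12-\ell$ on the last coordinate, and $0$ elsewhere. The projection is then $0$ in null games, $\frac12$ at special points, and at most $-\frac12$ at the other points of planted games.

Take the link that interpolates $(-\frac12,\mu_-)$, $(0,\frac12)$ and $(\frac12,\mu_+)$ and is constant beyond them. It is $1$-Lipschitz and gives all the conditional means. For large $T$, dividing $x$ and $w$ by $d$ puts both in the unit ball. So, given the types and the selected columns, the adversary is well-specified for $\mathcal F_{d^2}$.

**A test.** By (13), the expected contribution of a uniformly chosen game to $\mathrm{Err}_q$ is $o(\alpha m)$. Declare that game planted if at least $\alpha m/4$ of its predictions exceed $0.7$.

A wrong answer on a null game forces a contribution of at least $5^{-q}\alpha m/4$. In a planted game each point is special with probability at least $\alpha/2$, so with probability $1-o(1)$ there are at least $0.4\alpha m$ special points. A wrong answer then forces a contribution of at least $0.15\cdot5^{-q}\alpha m$. By Markov's inequality, both error probabilities tend to zero.

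**The reduction.** Given a BPC matrix, choose one game uniformly and simulate the others. In the $j$-th trial of the chosen game, draw a fair label. Use the $j$-th row of the matrix as $\xi$ if the label is $1$, and a fresh uniform vector otherwise.

A uniform matrix yields exactly a null game. For a planted matrix, the indicators of which of the first $m$ rows are planted form a sample without replacement from an urn of $n$ balls of two colors. This sample is within total variation distance $O(m/n)=o(1)$ of a sample with replacement (Diaconis and Freedman, 1980). The chosen game is therefore within $o(1)$ of a planted game, and the test contradicts BPC. ∎

## Appendix C. Proof of the lower bound in Theorem 9

Let the link be $\frac12+L(z-z_0)$, truncated to $[0,1]$, where $z_0$ is known to the learner. We produce labels that are fair bits given the past. Each costs at least $1/4$ in expectation.

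If $L<8\sqrt d$, let $z_0=0$ and $k=\min\{d,L^2\}$. Choose $w_i=\pm1/(2L)$ independently for $i\le k$, set the other coordinates to zero, and present the first $k$ basis vectors. This gives $k\ge L^2/64\ge d\log(1+L^2/d)/64$ fair bits.

If $L\ge8\sqrt d$, let $z_0=1/(2\sqrt d)$ and $m=\lfloor\log_2(L/(4\sqrt d))\rfloor\ge1$. Choose each $w_i$ independently and uniformly from
$$\{z_0+2j/L:\ 0\le j<2^m\}\subset[z_0,2z_0],$$
so that $\|w\|\le1$. Run a binary search on each coordinate. Let $c$ be the midpoint between the two middle remaining candidates for $w_i$, and present $z_0/c$ times the $i$-th basis vector. Then
$$w\cdot x-z_0=(z_0/c)(w_i-c)$$
has absolute value at least $1/(2L)$, so the label is the fair bit $\mathbf 1\{w_i>c\}$. This gives $dm=\Omega(d\log(1+L^2/d))$ fair bits.

Both constructions use at most $d\log_2(1+L^2/d)$ trials. ∎
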